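\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal derivative error bounds for polynomial Hermite\\ least squares on convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K\subset\R^d$, $d\ge2$, be a convex body, sampled with fill distance at most $cn^{-2}$ for a small constant $c$. For $C^m$ targets and about $n^{2d}$ samples, Li, Niu and Zhou bounded the $C^1$ error of degree-$n$ least squares by $\mathcal O(n^{d+2-m})$ for function values and by $\mathcal O(n^{d+1-m})$ for Hermite data. For $m>k+d/2$ and $0\le\ell\le n$, we construct a linear method that reproduces polynomials of degree $n$, returns a polynomial of degree at most $n+\ell$, and has $C^k$ error
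\[
\mathcal O\Bigl(\bigl(n/(\ell+1)\bigr)^{(d-1)/2}\,n^{k-m}\Bigr).
\]
It uses $\mathcal O(n^d)$ of the function values and no derivative samples. For $\ell=0$ it is a least-squares fit with a suitable weight matrix, and for $\ell=n$ it attains the Jackson rate $n^{k-m}$. On the ball, the bound is optimal for every $\ell$ among linear methods with these two degree constraints. For the original unweighted fits on Cartesian grids and $m\ge2$, we lower the exponents by $1/2$ and show that the new exponents are sharp on the simplex. The upper bounds for the new method carry over to manifold-valued targets lying in a normal neighborhood.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K\subset\R^d$ be a convex body, $\mathcal M$ a Riemannian manifold, and
\[
f:K\to\mathcal M
\]
a function whose values, and possibly derivatives, are known on a finite set $A\subset K$. The task is to approximate $f$ together with its derivatives. Tangent space Hermite interpolation \cite{ZB} fixes $q_0\in\mathcal M$, approximates the components of $\operatorname{Log}_{q_0}\circ f$, and applies $\operatorname{Exp}_{q_0}$ to the result. Its accuracy is therefore decided by a scalar problem.

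Li, Niu and Zhou \cite{LNZ} solve this scalar problem by least squares in the space $\PP_n$ of polynomials of total degree at most $n$, using a multivariate Arnoldi basis \cite{BNT,ZZ}. They assume that the fill distance
\[
h_{A,K}=\max_{x\in K}\min_{a\in A}|x-a|
\]
is at most $c_Kn^{-2}$. For a $C^m$ target and $M=|A|$, their Theorems 3--5 give the $C^0$ error $\mathcal O(\sqrt M\,n^{-m})$ and the $C^1$ error $\mathcal O(\sqrt M\,n^{2-m})$ from function values, and the $C^1$ error $\mathcal O(\sqrt M\,n^{1-m})$ from values and gradients. The hypothesis forces $M$ to be at least of order $n^{2d}$.

These bounds fall short of the Jackson rates $n^{-m}$ and $n^{1-m}$ for two reasons. The first is the factor $\sqrt M$, which goes back to Calvi and Levenberg \cite{CL}; see also \cite{ZN}. The optimal meshes of Dai and Prymak \cite{DP} reduce it to $n^{d/2}$, and sampling projections with norm of this order exist in great generality \cite{KPUU}. On the ball, every projection onto $\PP_n$ has uniform norm at least $cn^{(d-1)/2}$ \cite{Su}, while localized kernels give bounded operators if the degree may be doubled \cite{PX}.

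The second reason is specific to derivatives. A uniform error bound, however good, loses a factor $n^2$ per derivative when it is differentiated with Markov's inequality, whereas the Jackson rate loses only $n$. Local methods such as moving least squares avoid this loss \cite{We}, but they reproduce only polynomials of a fixed degree. For Legendre--Galerkin projections with Dirichlet conditions, nearly sharp gradient bounds were obtained in \cite{GL}.

Our main result, Theorem~\ref{thm:values}, removes the second loss and determines how much of the first is unavoidable. Let $d\ge2$, $m>k+d/2$, $0\le\ell\le n$ and $h_{A,K}\le cn^{-2}$. From $\mathcal O(n^d)$ of the function values we build a linear operator $\mathcal S_{n,\ell}$ into $\PP_{n+\ell}$ that is the identity on $\PP_n$ and satisfies
\begin{equation}\label{eq:main}
\|f-\mathcal S_{n,\ell}f\|_{C^k}\le C\Bigl(\frac n{\ell+1}\Bigr)^{(d-1)/2}n^{k-m}\|f\|_{C^m}.
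\end{equation}
Theorem~\ref{thm:ball} gives a matching lower bound on the ball for every $\ell$. We also determine the worst-case exponents of the unweighted fits of \cite{LNZ} on Cartesian grids (Theorems~\ref{thm:grid} and~\ref{thm:simplex}). Table~\ref{tab:rates} compares the results. The condition $m>k+d/2$ holds whenever the corresponding bound in its first two rows tends to zero.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Method & Samples & $C^0$, values & $C^1$, values & $C^1$, with gradients\\
\midrule
Unweighted \cite{LNZ} & $n^{2d}$ & $d$ & $d+2$ & $d+1$\\
Unweighted, meshes of \cite{DP} & $n^d$ & $d/2$ & $d/2+2$ & $d/2+1$\\
\midrule
Unweighted, Cartesian grids & $n^{2d}$ & $d-1/2$ & $d+3/2$ & $d+1/2$\\
$\mathcal S_{n,0}$ (least squares) & $n^d$ & $(d-1)/2$ & $(d+1)/2$ & not needed\\
$\mathcal S_{n,n}$ (output degree $2n$) & $n^d$ & $0$ & $1$ & not needed\\
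\bottomrule
\end{tabular}
\caption{The exponent $e$ in the error bound $\mathcal O(n^{e-m})$. The third row assumes $m\ge2$. The last two rows assume $m>k+d/2$ for the $C^k$ error.}
\label{tab:rates}
\end{table}

The proofs rest on a decay estimate for polynomial reproducing kernels of Sobolev inner products. It follows from the fact that dilations about a point of $K$ preserve the degree and, when contracting, map $K$ into itself. The closest earlier use of such a Rellich-type argument that we know is the $L^2$ trace estimate for the $L^2$ projection on star-shaped sets in \cite{Star}, which extends \cite{MW}. We also use four classical devices: the Christoffel--Darboux argument, positive cubature by duality \cite{MNW}, norming sets with the Hahn--Banach theorem \cite{JSW,We}, and multiplication of a kernel by a localized polynomial at the price of a higher degree \cite{EKS}.

Section~\ref{sec:ls} defines the least-squares operators. Section~\ref{sec:error} contains the error analysis, first with and then without derivative samples. Section~\ref{sec:exp} returns to manifold-valued data, and Section~\ref{sec:examples} gives the extremal examples.

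\section{Hermite least squares in the Arnoldi basis}\label{sec:ls}

Throughout, $d\ge2$, $n\ge1$, and $K$ is compact and convex with nonempty interior. Functions are real-valued outside Section~\ref{sec:exp}. We write $\|\cdot\|_q$ for the norm of $L^q(K)$. As in \cite{LNZ}, $C^m(K)$ consists of restrictions of functions that are $C^m$ near $K$, and $\|f\|_{C^m}=\max_{|\alpha|\le m}\|D^\alpha f\|_\infty$. Constants $c,C>0$ depend only on $K$ and on the nonnegative integers $s,k,m$.

Fix an order $s$ and a scale $\sigma\ge1$. For a positive measure $\mu$ on $K$, put
\[
|u|_\sigma^2=\sum_{|\alpha|\le s}\sigma^{2(s-|\alpha|)}|D^\alpha u|^2,\qquad
\ip uv_\mu=\sum_{|\alpha|\le s}\sigma^{2(s-|\alpha|)}\int_K D^\alpha u\,D^\alpha v\,d\mu .
\]
Thus $|u|_\sigma$ is a function on $K$. For Lebesgue measure we write $\ip\cdot\cdot$ and $\|\cdot\|$, and we denote the orthogonal projection onto $\PP_n$ by $\Pi_n$.

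For $\mu=\sum_a w_a\delta_a$, the form $\ip\cdot\cdot_\mu$ is the $G$-inner product of the sampled values and derivatives, with a diagonal matrix $G$. If it is definite on $\PP_n$, the $G$-Arnoldi process \cite{ZZ} produces an orthonormal basis $\{\xi_i\}$, and the Hermite least-squares fit is
\[
\HH_nf=\operatorname*{arg\,min}_{p\in\PP_n}\ip{f-p}{f-p}_\mu=\sum_i\ip f{\xi_i}_\mu\,\xi_i .
\]
We say that $\mu$ \emph{has degree $j$} if $\int p\,d\mu=\int_Kp\,dx$ for all $p\in\PP_j$.

We estimate the $C^k$ error in two cases:
\begin{itemize}
\item[(S)] the scaled case, $\sigma=n$, with any $s\ge0$ and $k\ge0$;
\item[(U)] the unscaled case, $\sigma=1$, with $s=1$ and $k\ge1$.
\end{itemize}
With equal weights $w_a$, case (S) with $s=0$ and case (U) are the two fits analyzed in \cite{LNZ}. Set $\theta=k+d/2-s$ and
\begin{equation}\label{eq:nu}
\nu_k=\begin{cases}n^{2\theta},&\theta>0,\\ \sqrt{\log 2n},&\theta=0,\\ n^{\theta},&\theta<0,\end{cases}
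\qquad
\Lambda_k=n^{s-k-1/2}\nu_k=\begin{cases}n^{d+k-s-1/2},&\theta>0,\\ n^{(d-1)/2}\sqrt{\log 2n},&\theta=0,\\ n^{(d-1)/2},&\theta<0.\end{cases}
\end{equation}
Residuals will be measured by
\[
B_j(r)=\sum_{|\alpha|\le j}n^{s-|\alpha|}\|D^\alpha r\|_\infty .
\]

\section{The error analysis of Hermite least squares}\label{sec:error}

We first collect three known results.

\begin{theorem}\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Markov inequality \cite{Go})} For $p\in\PP_n$ and $q\in\{1,2,\infty\}$, we have $\|\partial_ip\|_q\le Cn^2\|p\|_q$.
\item[(b)] \textup{(Simultaneous approximation \cite{BBL})} For $f\in C^m(K)$ there is $p^*\in\PP_n$ with $\|D^\alpha(f-p^*)\|_\infty\le Cn^{|\alpha|-m}\|f\|_{C^m}$ for all $|\alpha|\le m$.
\item[(c)] \textup{(Optimal meshes \cite[Theorem 1.1]{DP})} There is $Y\subset K$ with $|Y|\le Cn^d$ and $\|p\|_\infty\le2\max_Y|p|$ for all $p\in\PP_n$.
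\end{enumerate}
\end{theorem}

In (b), the theorem of \cite{BBL} is applied to a Whitney extension of $f$, and $p^*=0$ serves for $n<m$. In particular,
\begin{equation}\label{eq:jackson}
B_j(f-p^*)\le Cn^{s-m}\|f\|_{C^m},\qquad j\le m.
\end{equation}

The next lemma shows that the fill-distance condition supplies the weights we need.

\begin{lemma}\label{lem:cub}
If $h_{A,K}\le cn^{-2}$ with $c$ small enough, then there is a positive measure of degree $5n$ supported on at most $\binom{5n+d}d$ points of $A$.
\end{lemma}

\begin{proof}
Let $\tau:K\to A$ be a measurable nearest-point map and let $h=h_{A,K}$. For $p\in\PP_{5n}$, Taylor's formula and Markov's inequality give
\[
\|p\circ\tau-p\|_1\le\sum_{\alpha\ne0}\frac{h^{|\alpha|}}{\alpha!}\|D^\alpha p\|_1\le(e^{Chn^2}-1)\|p\|_1\le\tfrac12\|p\|_1 .
\]
If $p\ge0$ on $A$, its negative part satisfies $p_-\le|p\circ\tau-p|$. Hence $\int_Kp=\|p\|_1-2\|p_-\|_1\ge0$. By Farkas' lemma, the integral on $\PP_{5n}$ is a nonnegative combination of evaluations at points of $A$. Carath\'eodory's theorem reduces the number of terms to $\dim\PP_{5n}$.
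\end{proof}

\begin{lemma}\label{lem:nik}
In cases \textup{(S)} and \textup{(U)}, $\|p\|_{C^k}\le C\nu_k\|p\|$ for all $p\in\PP_{2n}$.
\end{lemma}

\begin{proof}
Let $u$ be the Stein extension of $p|_K$. This extension operator is bounded from $H^j(K)$ to $H^j(\R^d)$ for all $j\ge0$ simultaneously \cite[Chapter VI]{St}. Put $s'=s+k+d$. Markov's inequality gives $\|p\|_{H^{s'}(K)}\le Cn^{2(s'-s)}\|p\|$, so
\[
\int_{\R^d}|\widehat u(\xi)|^2\,\omega(\xi)\,d\xi\le C\|p\|^2,\qquad
\omega(\xi)=(\sigma+|\xi|)^{2s}+n^{-4(s'-s)}|\xi|^{2s'}.
\]
By Fourier inversion and Cauchy--Schwarz, it remains to bound the following integral, which we split at $|\xi|=n^2$:
\[
\int_{\R^d}\frac{(1+|\xi|)^{2k}}{\omega(\xi)}\,d\xi\le C\int_0^{n^2}(\sigma+\rho)^{2\theta-1}d\rho+Cn^{4\theta}\le C\nu_k^2 .
\]
The last step uses that $\sigma=n$ whenever $\theta\le0$.
\end{proof}

Now fix $x\in K$ and a multi-index $\gamma$ with $|\gamma|\le k$. Keeping the inner product fixed, define $\phi_j\in\PP_j$ and $\kappa_j$ by
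\[
\ip p{\phi_j}=D^\gamma p(x)\quad(p\in\PP_j),\qquad \kappa_j=\|\phi_j\|^2 .
\]
For $i\le j$ we have $\phi_j-\phi_i\perp\PP_i$ and $\|\phi_j-\phi_i\|^2=\kappa_j-\kappa_i$. Lemma~\ref{lem:nik} gives $\kappa_j\le C\nu_k^2$ for $j\le2n$. Convexity prevents a single degree from contributing more than a fraction $C/j$ of $\kappa_j$.

\begin{lemma}\label{lem:inc}
For every $j\ge1$,
\[
\kappa_j-\kappa_{j-1}\le\frac{(2|\gamma|+d)(2j+d)}{(j+|\gamma|+d)^2}\,\kappa_j .
\]
\end{lemma}

\begin{proof}
Let $E=(y-x)\cdot\nabla_y+d/2$. The outer normal $\mathbf n$ satisfies $(y-x)\cdot\mathbf n\ge0$ almost everywhere on $\partial K$. Thus, for every polynomial $u$,
\[
\int_Ku\,Eu=\frac12\int_{\partial K}u^2\,(y-x)\cdot\mathbf n\ge0 .
\]
Since $D^\alpha E=(E+|\alpha|)D^\alpha$, it follows that $\ip{Eu}u\ge0$.

Put $a=|\gamma|+d/2$, $b=j+d/2$, $v=\phi_j-\phi_{j-1}$ and $\Delta=\kappa_j-\kappa_{j-1}$. For $u\in\PP_j$ we have $D^\gamma Eu(x)=aD^\gamma u(x)$ and $Eu-bu\in\PP_{j-1}$. Therefore
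\[
\ip{Eu}{\phi_j}=a\ip u{\phi_j},\qquad \ip{Eu}v=b\ip uv .
\]
Take $u=\phi_j-tv$. As $\ip{\phi_j}v=\|v\|^2=\Delta$, we obtain
\[
0\le\ip{Eu}u=a\kappa_j-t(a+b)\Delta+t^2b\Delta .
\]
The choice $t=(a+b)/(2b)$ gives $\Delta\le4ab(a+b)^{-2}\kappa_j$.
\end{proof}

We turn this into spatial decay by using Fej\'er-type polynomials. For odd $j$, let $\psi_j(t)=(T_j(t)/(jt))^2$, where $T_j$ is the Chebyshev polynomial. For even $j$, let $\psi_j=\psi_{j-1}$. Set
\[
\Psi_j(z)=\prod_{i=1}^d\psi_j\Bigl(\frac{z_i}{2\operatorname{diam}K}\Bigr).
\]
Then $\deg\Psi_j\le2d(j-1)$ and $\Psi_j(0)=1$. For odd $j$ we have $\psi_j(\sin\vartheta)=(\sin j\vartheta/(j\sin\vartheta))^2$. This identity and Bernstein's inequality show that, on $K-K$,
\begin{equation}\label{eq:psi}
\begin{gathered}
0\le\Psi_j(z)\le\min\{1,C(j|z|)^{-2}\},\qquad \Psi_j(z)\ge c\ \text{ for }|z|\le c/j,\\
|D^\beta\Psi_j|\le C_\beta j^{|\beta|},\qquad \int_{K-K}\Psi_j\le Cj^{-d}.
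\end{gathered}
\end{equation}

\begin{lemma}\label{lem:loc}
Assume \textup{(S)} or \textup{(U)}, and let $\mu$ be a positive measure on $K$ of degree $3n$, for example Lebesgue measure. Then, uniformly in $x\in K$,
\[
\int_{|y-x|\le R}|\phi_n|_\sigma\,d\mu(y)\le CR^{(d-1)/2}n^{-1/2}\nu_k,\qquad R\ge1/n.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: lower-order terms.} Put $\|u\|_*=\|\,|u|_n\|_2\ge\|u\|$. We claim that
\begin{equation}\label{eq:star}
\|\phi_n\|_*\le C\nu_k,\qquad \|\phi_n-\phi_i\|_*\le C\|\phi_n-\phi_i\|\quad(n/2\le i\le n).
\end{equation}
In case (S) the two norms agree, and the claim is immediate.

In case (U), let $v\perp\PP_i$ and solve $-\Delta w+w=v$ with homogeneous Neumann conditions. Convexity gives $\|w\|_{H^2}\le C\|v\|_2$ \cite[Theorem 3.2.1.3]{Gr}. Extending $w$ to a cube and applying \cite{CQ} gives $p\in\PP_i$ with $\|w-p\|_{H^1}\le C(i+1)^{-1}\|w\|_{H^2}$. From $\|v\|_2^2=\ip{w-p}v$ we deduce
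\[
\|v\|_2\le C(i+1)^{-1}\|v\| .
\]
This proves the second claim. In case (U) the inner product does not depend on $n$, so Lemma~\ref{lem:nik} gives $\|\phi_j\|\le Cj^{2\theta}$ for all $j\ge1$, where $2\theta\ge2$. Hence $\|\phi_j-\phi_{\lfloor j/2\rfloor}\|_2\le Cj^{2\theta-1}$. Summing over $j=n,\lfloor n/2\rfloor,\dots,1$ and using $\|\phi_0\|_2\le C$ gives $\|\phi_n\|_2\le C\nu_k/n$. This proves the first claim.

\emph{Step 2: a tail estimate.} We show that
\begin{equation}\label{eq:tail}
\int_{|y-x|\ge\rho}|\phi_n|_\sigma^2\,d\mu\le\frac{C\nu_k^2}{n\rho},\qquad \rho>0 .
\end{equation}
Since $\int|\phi_n|_\sigma^2d\mu=\kappa_n$, we may assume $C_1/n\le\rho\le\operatorname{diam}K$ with a large constant $C_1$. Choose $j\asymp1/\rho$ so that $\Psi_j(z)\le1/2$ for $z\in K-K$ with $|z|\ge\rho$, and put
\[
\Phi(y)=(1-\Psi_j(y-x))^{k+1}.
\]
Then $\Phi\in\PP_L$ with $L\asymp1/\rho$, and $L\le n/2$ if $C_1$ is large.

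All derivatives of $\Phi$ of order at most $k$ vanish at $x$, so $\ip{\Phi\phi_n}{\phi_{n+L}}=0$. Moreover, $\Phi\phi_{n-L}\in\PP_n$ is orthogonal to $\phi_n-\phi_{n+L}$. Hence
\begin{equation}\label{eq:cd}
\ip{\Phi\phi_n}{\phi_n}=\ip{\Phi(\phi_n-\phi_{n-L})}{\phi_n-\phi_{n+L}} .
\end{equation}
By \eqref{eq:psi} and Leibniz' rule,
\[
\sigma^{s-|\alpha|}\,|D^\alpha(\Phi u)-\Phi D^\alpha u|\le C\frac Ln\,|u|_n,\qquad|\alpha|\le s .
\]
Consequently $\|\Phi u\|\le C\|u\|_*$ and $\int_K\Phi|u|_\sigma^2\le\ip{\Phi u}u+C(L/n)\|u\|_*^2$. Combining these with \eqref{eq:star}, \eqref{eq:cd} and Lemma~\ref{lem:inc} gives
\[
\int_K\Phi\,|\phi_n|_\sigma^2\le C(\kappa_{n+L}-\kappa_{n-L})+C\frac Ln\nu_k^2\le C\frac Ln\nu_k^2 .
\]
The integrand belongs to $\PP_{3n}$, so the same bound holds for $\mu$. On $K$ we have $\Phi\ge0$, and $\Phi(y)\ge2^{-k-1}$ if $|y-x|\ge\rho$. This proves \eqref{eq:tail}.

\emph{Step 3: summation.} Integrating those $\Psi_j(\cdot-x)$ that have degree at most $3n$ against $\mu$, we obtain from \eqref{eq:psi} that $\mu\{|y-x|\le\rho\}\le C\rho^d$ for all $\rho\ge1/n$. Apply Cauchy--Schwarz on the ball of radius $1/n$ and on the annuli with inner radii $\rho_i=2^i/n\le R$. The integral in the lemma is at most
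\[
Cn^{-d/2}\nu_k+C\sum_i\rho_i^{d/2}(n\rho_i)^{-1/2}\nu_k\le CR^{(d-1)/2}n^{-1/2}\nu_k ,
\]
because $d\ge2$.
\end{proof}

\subsection{$C^k$ error analysis with derivative samples}

\begin{theorem}\label{thm:hermite}
Assume \textup{(S)} or \textup{(U)}, let $m\ge\max\{s,k\}$, and let $\mu$ be a finitely supported positive measure of degree $3n$. Then
\[
\|f-\HH_nf\|_{C^k}\le C\Lambda_k\,n^{k-m}\|f\|_{C^m},\qquad f\in C^m(K).
\]
The same bound holds for $\Pi_n$.
\end{theorem}

\begin{proof}
The discrete and continuous inner products agree on $\PP_n$. Hence $\HH_n$ is well defined and
\begin{equation}\label{eq:rep}
D^\gamma\HH_nr(x)=\ip{\HH_nr}{\phi_n}_\mu=\ip r{\phi_n}_\mu .
\end{equation}
Lemma~\ref{lem:loc} with $R=1+\operatorname{diam}K$ gives $\|\HH_nr\|_{C^k}\le Cn^{-1/2}\nu_kB_s(r)$. Take $r=f-p^*$, so that $f-\HH_nf=r-\HH_nr$. The assertion follows from Theorem~\ref{thm:known}(b), \eqref{eq:jackson} and $\Lambda_k\ge c$. For $\Pi_n$, take $\mu$ to be Lebesgue measure.
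\end{proof}

By \eqref{eq:nu}, raising the order $s$ of the data lowers $\Lambda_k$ until it reaches $n^{(d-1)/2}$. This remaining factor comes from the far part of the kernel, which a polynomial window can remove.

Let $0\le\ell\le n$ and $n'=n+\lfloor\ell/2\rfloor$. Let $j$ be the largest integer with $2d(2s+d)(j-1)\le\ell/2$. Then $1\le j\le n$ and $j\asymp\ell+1$. Put $W=\Psi_j^{2s+d}$. With $\HH_{n'}$ taken in case (S), define
\begin{equation}\label{eq:window}
\mathcal V_{n,\ell}f(x)=\bigl[\HH_{n'}\bigl(W(\cdot-x)f\bigr)\bigr](x).
\end{equation}
A single Arnoldi basis of $\PP_{n'}$ serves for all $x$. For $\ell=0$ we have $W=1$ and $\mathcal V_{n,0}=\HH_n$.

\begin{theorem}\label{thm:window}
Let $s>k+d/2$ and $0\le\ell\le n$, and let $\mu$ be a finitely supported positive measure of degree $5n$. Then $\mathcal V_{n,\ell}$ maps $C^s(K)$ linearly into $\PP_{n+\ell}$, is the identity on $\PP_n$, and satisfies
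\begin{equation}\label{eq:stab}
\|\mathcal V_{n,\ell}r\|_{C^k}\le C\Bigl(\frac n{\ell+1}\Bigr)^{(d-1)/2}n^{k-s}\max_{\operatorname{supp}\mu}|r|_n .
\end{equation}
Consequently $\mathcal V_{n,\ell}$ satisfies the bound \eqref{eq:main} for every $m\ge s$.
\end{theorem}

\begin{proof}
Since $\deg W\le\lfloor\ell/2\rfloor$, expanding $W(y-x)$ in powers of $x$ shows that the range lies in $\PP_{n+\ell}$. If $p\in\PP_n$, then $W(\cdot-x)p\in\PP_{n'}$, so $\mathcal V_{n,\ell}p(x)=W(0)p(x)=p(x)$.

Let $\phi^{\beta}\in\PP_{n'}$ represent the functional $p\mapsto D^\beta p(x)$. Differentiating \eqref{eq:window} and using \eqref{eq:rep} gives, for $|\gamma|\le k$,
\[
D^\gamma\mathcal V_{n,\ell}r(x)=\sum_{\beta\le\gamma}\binom\gamma\beta(-1)^{|\beta|}\ip{(D^\beta W)(\cdot-x)\,r}{\phi^{\gamma-\beta}}_\mu .
\]
By \eqref{eq:psi}, $|D^\alpha W|\le Cj^{|\alpha|}\Psi_j^d$ for $|\alpha|\le2s$. As $j\le n\le n'\le2n$, Leibniz' rule yields
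\[
|(D^\beta W)(\cdot-x)\,r|_{n'}\le Cn^{|\beta|}\,\Psi_j(\cdot-x)^d\,|r|_n .
\]
Apply Lemma~\ref{lem:loc} with degree $n'$, derivative order $|\gamma-\beta|$ and radii $2^i/j$. The exponent $\theta$ is negative, so
\begin{align*}
\int\Psi_j(y-x)^d\,|\phi^{\gamma-\beta}|_{n'}\,d\mu(y)
&\le C\sum_{i\ge0}2^{-2di}(2^i/j)^{(d-1)/2}\,n^{-1/2}\,n^{|\gamma-\beta|+d/2-s}\\
&\le C(n/j)^{(d-1)/2}\,n^{|\gamma-\beta|-s}.
\end{align*}
This proves \eqref{eq:stab}. The last assertion follows by taking $r=f-p^*$ and using \eqref{eq:jackson}.
\end{proof}

\subsection{$C^k$ error analysis without derivative samples}

We replace the derivative data by difference formulas that are exact on $\PP_n$ and bounded on $C^s(K)$.

\begin{lemma}\label{lem:jets}
There is $c=c(K,s)>0$ with the following property. If $h_{A,K}\le cn^{-2}$, then there are a set $A'\subset A$ with $|A'|\le Cn^d$ and linear functionals $J_{a,\alpha}$, for $a\in K$ and $|\alpha|\le s$, that depend only on function values on $A'$ and satisfy
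\[
J_{a,\alpha}p=D^\alpha p(a)\quad(p\in\PP_n),\qquad n^{s-|\alpha|}|J_{a,\alpha}r|\le CB_s(r)\quad(r\in C^s(K)).
\]
\end{lemma}

\begin{proof}
Fix $\dim\PP_s$ points $z_i\in K$ that are unisolvent for $\PP_s$. There is $\varepsilon\in(0,1]$ such that moving each point by at most $\varepsilon$ leaves the Vandermonde matrix uniformly invertible. Let $c\le\varepsilon$, $h=cn^{-2}$ and $t=h/\varepsilon\le1$.

For $y\in K$, the point $y+t(z_i-y)$ lies in $K$. Choose $a_i(y)\in A$ within distance $h$ of it. Let $\widetilde D_y^\alpha u$ be the $\alpha$th derivative at $y$ of the polynomial in $\PP_s$ that interpolates $u$ at the points $a_i(y)$. By scaling, the coefficients of this formula have absolute sum at most $Ch^{-|\alpha|}$, and $|a_i(y)-y|\le Ch$. Subtracting the Taylor polynomial of degree $s$ at $y$, we find
\begin{equation}\label{eq:stencil}
|\widetilde D^\alpha_yu-D^\alpha u(y)|\le Ch^{j-|\alpha|}\|\nabla^ju\|_\infty,\qquad j\in\{s,s+1\},\quad|\alpha|\le s,
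\end{equation}
with $C$ independent of $c$.

Take $Y$ from Theorem~\ref{thm:known}(c), let $A'$ consist of all $a_i(y)$ with $y\in Y$, and set
\[
Tu=\bigl(n^{s-|\alpha|}\widetilde D^\alpha_yu\bigr)_{y\in Y,\ |\alpha|\le s}.
\]
The case $j=s$ of \eqref{eq:stencil} gives $\|Tr\|_{\max}\le CB_s(r)$. For $p\in\PP_n$, the norming property of $Y$, the case $j=s+1$ and Markov's inequality give
\[
B_s(p)\le C\|Tp\|_{\max}+Chn^2B_s(p).
\]
For small $c$ the last term can be absorbed. Thus $Tp\mapsto n^{s-|\alpha|}D^\alpha p(a)$ is a well-defined functional of norm at most $C$ on $T\PP_n$. Extend it by the Hahn--Banach theorem, compose it with $T$, and divide by $n^{s-|\alpha|}$ to obtain $J_{a,\alpha}$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:values}
Let $K\subset\R^d$, $d\ge2$, be a convex body, and let $s>d/2$ be an integer. There is $c=c(K,s)>0$ such that every finite $A\subset K$ with $h_{A,K}\le cn^{-2}$ has a subset $A'$, with $|A'|\le Cn^d$, for which the following holds. For each integer $0\le\ell\le n$ there is a linear operator $\mathcal S_{n,\ell}$ with values in $\PP_{n+\ell}$ that depends only on $f|_{A'}$, is the identity on $\PP_n$, and satisfies
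\[
\|f-\mathcal S_{n,\ell}f\|_{C^k}\le C\Bigl(\frac n{\ell+1}\Bigr)^{(d-1)/2}n^{k-s}\inf_{p\in\PP_n}B_s(f-p)
\]
for all $f\in C^s(K)$ and $0\le k<s-d/2$. In particular, for these $k$ and every $m\ge s$,
\[
\|f-\mathcal S_{n,\ell}f\|_{C^k}\le C\Bigl(\frac n{\ell+1}\Bigr)^{(d-1)/2}n^{k-m}\|f\|_{C^m},\qquad f\in C^m(K).
\]
The polynomial $\mathcal S_{n,0}f$ is the least-squares fit to $f|_{A'}$ for a positive semidefinite weight matrix $G$ independent of $f$.
\end{theorem}

\begin{proof}
Take $\mu=\sum_aw_a\delta_a$ from Lemma~\ref{lem:cub}, and take $A'$ and $J_{a,\alpha}$ from Lemma~\ref{lem:jets}. The polynomial $\mathcal V_{n,\ell}f$ is a linear function of the numbers $D^\alpha f(a)$, where $a\in\operatorname{supp}\mu$ and $|\alpha|\le s$. Any such array comes from a smooth function, so \eqref{eq:stab} applies to arbitrary arrays.

Define $\mathcal S_{n,\ell}f$ by substituting $J_{a,\alpha}f$ for $D^\alpha f(a)$. The substitution changes nothing on $\PP_n$, so $\mathcal S_{n,\ell}$ is the identity there. By \eqref{eq:stab} and Lemma~\ref{lem:jets},
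\[
\|\mathcal S_{n,\ell}r\|_{C^k}\le C\Bigl(\frac n{\ell+1}\Bigr)^{(d-1)/2}n^{k-s}B_s(r).
\]
Also $\|r\|_{C^k}\le n^{k-s}B_s(r)$. Taking $r=f-p$ proves the first estimate, and \eqref{eq:jackson} gives the second.

Finally, $\mathcal S_{n,0}f$ is the unique minimizer over $p\in\PP_n$ of
\[
\sum_aw_a\sum_{|\alpha|\le s}n^{2(s-|\alpha|)}|J_{a,\alpha}(f-p)|^2,
\]
which is a positive semidefinite quadratic form in $(f-p)|_{A'}$.
\end{proof}

\subsection{$C^k$ error analysis with equal weights on grids}

In this subsection $A=K\cap(b+h\mathbb Z^d)$ for some $b\in\R^d$, all weights equal $h^d$, and $\eta=hn^2$. The discrete and continuous inner products then differ by a relative amount $\mathcal O(\eta)$, which does not tend to zero when $M\asymp n^{2d}$. Nevertheless, the two projections are close on smooth functions.

\begin{lemma}\label{lem:grid}
Assume \textup{(S)} or \textup{(U)}. If $\eta\le c$ with $c$ small enough, then $\HH_n$ is well defined and
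\[
\|\HH_nr-\Pi_nr\|\le C\bigl(\sqrt{\eta/n}+1/n\bigr)B_{s+1}(r),\qquad r\in C^{s+1}(K).
\]
\end{lemma}

\begin{proof}
Put $B=B_{s+1}(r)$, $p=\Pi_nr$, $\delta(y)=\operatorname{dist}(y,\partial K)$ and $\delta_n=\delta+n^{-2}$. For an interior point $z$, let $E_z=(y-z)\cdot\nabla$. We fix $d+1$ affinely independent interior points $z$. Each $\partial_i$ is then a linear combination of the operators $E_z$.

\emph{Step 1: polynomials near the boundary.} In the coordinates $y=z+t(\zeta-z)$, $\zeta\in\partial K$, the volume element has radial factor $t^{d-1}dt$. Moreover $\delta\asymp1-t$ and $E_z=t\partial_t$. For a univariate polynomial $U$ of degree at most $n$, the Jacobi differential equation gives
\[
\int_0^1(U')^2\,t^d(1-t)^{a+1}dt\le n(n+d+a)\int_0^1U^2\,t^{d-1}(1-t)^adt,\qquad a=0,1 .
\]
Hence $\|\delta^{(a+1)/2}\nabla q\|_2\le Cn\|\delta^{a/2}q\|_2$ for $q\in\PP_n$. Integration along the same rays gives $\int_{\{\delta\le\varepsilon\}}|F|\le C\varepsilon\|F\|_{W^{1,1}(K)}$. Let $S=\{\delta\le(\sqrt d+\operatorname{diam}K)h\}$. With Markov's inequality we conclude that
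\begin{equation}\label{eq:bern}
\|\delta_n\nabla^jq\|_2\le Cn^{2j-2}\|q\|_2\quad(2\le j\le d+1),\qquad \|q\|_{L^2(S)}\le C\sqrt\eta\,\|q\|_2 .
\end{equation}

\emph{Step 2: the quadrature error.} Let $e(F)=\int F\,d\mu-\int_KF$. On each cube of side $h$ that is centered at a node and contained in $K$, the midpoint rule is exact for affine functions. There we use the Bramble--Hilbert lemma and the embedding $W^{d+1,1}\subset C$. The rest of $K$ lies in $S$. At each remaining node $a$, we bound $h^d|F(a)|$ by the same embedding on $a+h(K-a)$. These sets lie in $S$ and have bounded overlap. Thus, for smooth $F$,
\begin{equation}\label{eq:quad}
|e(F)|\le C\int_S(|F|+h|\nabla F|)+C\sum_{j=2}^{d+1}h^j\int_K|\nabla^jF| .
\end{equation}
By \eqref{eq:bern} and Markov's inequality, $|e(q^2)|\le C\eta\|q\|_2^2$ on $\PP_n$. For small $\eta$ it follows that $\ip qq_\mu\ge\frac12\|q\|^2$ and $\int|q|\,d\mu\le C\|q\|_2$.

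For smooth $v$, put
\[
\mathcal B(v)=\|v/\delta_n\|_2+\sum_{j=1}^{d+1}n^{2-2j}\|\nabla^jv\|_2 .
\]
Expand \eqref{eq:quad} for $F=vq$ by Leibniz' rule. The terms in which $v$ is differentiated are at most $C\eta n^{-2}\mathcal B(v)\|q\|_2$ by Markov's inequality. The terms $h^j\int|v||\nabla^jq|$ with $j\ge2$ obey the same bound by \eqref{eq:bern}. For the two remaining terms, use $\|v\|_{L^2(S)}\le Cn^{-2}\mathcal B(v)$ and $\|q\|_{L^2(S)}+h\|\nabla q\|_2\le C\sqrt\eta\,\|q\|_2$. Therefore
\begin{equation}\label{eq:evq}
|e(vq)|\le C\sqrt\eta\;n^{-2}\mathcal B(v)\|q\|_2,\qquad q\in\PP_n .
\end{equation}

\emph{Step 3: regularity of $p$.} For $1/2\le t<1$, put $Tu(y)=u(z+t(y-z))$ and $K_t=z+t(K-z)$. A change of variables gives
\[
\|Tu\|^2\le t^{-d}\int_{K_t}|u|_\sigma^2\le t^{-d}\|u\|^2-\int_{K\setminus K_t}|u|_\sigma^2 .
\]
Let $g=r-p$. Since $Tp-p\in\PP_n$, we have $\ip g{Tg-g}=\ip g{Tr-r}$. Also $\|g\|,\|p\|\le CB$ and $\|Tr-r\|\le C\min\{1,n(1-t)\}B$. Expanding $\|Tg\|^2=\|g+(Tg-g)\|^2$ yields
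\[
\|Tg-g\|^2+\int_{K\setminus K_t}|g|_\sigma^2\le(t^{-d}-1)\|g\|^2+2\|g\|\,\|Tr-r\|\le Cn(1-t)B^2 .
\]
The final bound also holds with $r$ in place of $g$ on the left, and hence with $p$.

It follows that $\int_{\{\delta\le\varepsilon\}}|p|_\sigma^2\le Cn\varepsilon B^2$ for all $\varepsilon>0$. Summing over $\varepsilon=2^in^{-2}$ gives $\|\,|p|_\sigma/\delta_n\|_2\le Cn^{3/2}B$.

Next, Markov's inequality shows that $E_z$ has norm at most $C_2n^2$ on $(\PP_n,\|\cdot\|)$, for some $C_2\ge1$. Take $\tau=1/(2C_2n^2)$ and $t=e^{-\tau}$. Then $T=e^{-\tau E_z}$ on $\PP_n$, and the exponential series gives $\tau\|E_zp\|\le2\|Tp-p\|$. Thus $\|E_zp\|\le Cn^{3/2}B$, and so $\|\partial_ip\|\le Cn^{3/2}B$. Applying Markov's inequality to the higher derivatives, we obtain
\begin{equation}\label{eq:Bp}
\mathcal B(\sigma^{s-|\alpha|}D^\alpha p)\le Cn^{3/2}B,\qquad|\alpha|\le s.
\end{equation}

\emph{Step 4: conclusion.} For $|\alpha|\le s$, the function $v=\sigma^{s-|\alpha|}D^\alpha r$ is bounded by $B$ and has Lipschitz constant at most $CnB$. Extend it to a Lipschitz function on $\R^d$ and mollify at scale $n^{-2}$. The result $v_1$ satisfies $\|v-v_1\|_\infty\le CB/n$ and $\|\nabla^jv_1\|_\infty\le Cn^{2j-1}B$ for $1\le j\le d+1$. Since $\|1/\delta_n\|_2\le Cn$, we have $\mathcal B(v_1)\le CnB$. By Step 2, $|e(vq)|\le Cn^{-1}B\|q\|_2$.

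Finally let $u=\HH_nr-p$. The two orthogonality relations give
\[
\tfrac12\|u\|^2\le\ip uu_\mu=\ip{r-p}u_\mu-\ip{r-p}u=\sum_{|\alpha|\le s}\sigma^{2(s-|\alpha|)}e\bigl(D^\alpha(r-p)\,D^\alpha u\bigr).
\]
By \eqref{eq:evq}, \eqref{eq:Bp} and the preceding paragraph, the right side is at most $C(\sqrt{\eta/n}+1/n)B\|u\|$.
\end{proof}

\begin{theorem}\label{thm:grid}
Assume \textup{(S)} or \textup{(U)}, and let $m\ge\max\{s+1,k\}$. Let $A=K\cap(b+h\mathbb Z^d)$ carry equal weights, where $h\le cn^{-2}$ and $c$ is small enough. Then
\[
\|f-\HH_nf\|_{C^k}\le C\Lambda_k\,n^{k-m}\|f\|_{C^m}.
\]
In particular, the unweighted fit to function values has $C^0$ error $\mathcal O(n^{d-1/2-m})$ and $C^1$ error $\mathcal O(n^{d+3/2-m})$ for $m\ge1$. The unweighted fit to values and gradients has $C^1$ error $\mathcal O(n^{d+1/2-m})$ for $m\ge2$.
\end{theorem}

\begin{proof}
With $r=f-p^*$, we have $f-\HH_nf=(f-\Pi_nf)-(\HH_nr-\Pi_nr)$. Theorem~\ref{thm:hermite} bounds the first term. By Lemmas~\ref{lem:nik} and~\ref{lem:grid} and by \eqref{eq:jackson}, the second has $C^k$ norm at most $C\nu_kn^{s-m-1/2}\|f\|_{C^m}$.
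\end{proof}

\begin{remark}
The sample count in Theorem~\ref{thm:values} has optimal order, since reproducing $\PP_n$ requires at least $\dim\PP_n$ values. Our fill-distance constant $c$ may be smaller than the constant $c_K$ of \cite{LNZ}. The estimates concern exact data, and the difference formulas of Lemma~\ref{lem:jets} can amplify noise by a power of $n$. For equal weights on point sets other than grids, no improvement of \cite{LNZ} is claimed.
\end{remark}

\section{The error propagation to the manifold}\label{sec:exp}

Let $\mathcal M$ be smoothly embedded in a Euclidean space, in which derivative errors are measured. The following argument extends that of \cite[Section 5]{LNZ} to higher derivatives.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:values}, let $m\ge s>k+d/2$. Let $f:K\to\mathcal M$ be of class $C^m$, with image in a normal neighborhood of $q_0$. Put $w=\operatorname{Log}_{q_0}\circ f$ and $\widehat f=\operatorname{Exp}_{q_0}(\mathcal S_{n,\ell}w)$, where $\mathcal S_{n,\ell}$ acts componentwise. For all large $n$ and all $0\le\ell\le n$,
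\[
\sup_{x\in K}\operatorname{dist}_{\mathcal M}(f(x),\widehat f(x))+n^{-k}\|f-\widehat f\|_{C^k}\le C_f\Bigl(\frac n{\ell+1}\Bigr)^{(d-1)/2}n^{-m},
\]
where $C_f$ is independent of $n$, $\ell$ and $A$.
\end{corollary}

\begin{proof}
Let $v=\mathcal S_{n,\ell}w-w$. By Theorem~\ref{thm:values}, $\|v\|_{C^k}\to0$ uniformly in $\ell$ and $A$. For large $n$, the maps $w+tv$, $0\le t\le1$, are therefore bounded in $C^k$ and take values in a fixed compact subset of the domain of $\operatorname{Exp}_{q_0}$. The curve $t\mapsto\operatorname{Exp}_{q_0}(w(x)+tv(x))$ has length at most $C_f|v(x)|$. Moreover,
\[
\widehat f-f=\int_0^1d(\operatorname{Exp}_{q_0})_{w+tv}[v]\,dt
\]
gives $\|\widehat f-f\|_{C^k}\le C_f\|v\|_{C^k}$. Now apply Theorem~\ref{thm:values} with derivative orders $0$ and $k$.
\end{proof}

\section{Extremal examples}\label{sec:examples}

Both examples use the following consequence of Bernstein's inequality. Let $q\in\PP_{2n}$ be bounded by $1$ on the unit ball, in any dimension. Applying the inequality on the ball of radius $1-|y|$ about $y$ gives $|D^\alpha q(y)|\le C(n/(1-|y|))^{|\alpha|}$. By Leibniz' rule, on the unit ball,
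\begin{equation}\label{eq:cutoff}
\|(1-|y|^2)^mq\|_{C^j}\le Cn^j,\qquad j\le m .
\end{equation}

\subsection{The ball}

For projections in the uniform norm, the exponent $(d-1)/2$ is due to S\"undermann \cite{Su}. We use a trace argument that also accounts for smoothness, derivatives and the excess degree.

\begin{theorem}\label{thm:ball}
Let $K$ be the unit ball of $\R^d$, $d\ge2$, and let $0\le k\le m$ and $0\le\ell\le n$. For every linear $S:C^m(K)\to\PP_{n+\ell}$ that is the identity on $\PP_n$, there is $f\ne0$ with
\[
\|f-Sf\|_{C^k}\ge c\Bigl(\frac n{\ell+1}\Bigr)^{(d-1)/2}n^{k-m}\|f\|_{C^m}.
\]
\end{theorem}

\begin{proof}
First take $f(x)=\cos(\pi(n+1)x_1)$. On the diameter along the first axis, $\partial_1^kf$ takes the values $\pm(\pi(n+1))^k$ alternately at $2n+2$ or more points. Since $\deg Sf\le2n$, we get $\|f-Sf\|_{C^k}\ge n^k$, while $\|f\|_{C^m}\le Cn^m$. This proves the theorem when $n/(\ell+1)$ is bounded, so we may assume that this ratio is large.

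Put $\lambda=(d-1)/2$, $b=2d+1$ and $L=\ell+2m+1$. We may assume $bL\le n/2$. Let $R_j=C_j^\lambda/C_j^\lambda(1)$ be the normalized Gegenbauer polynomials, and define
\[
H(z)=z^{n-bL}(1-z^{2L})^b=\sum_jc_jz^j,\qquad U=\sum_jc_jR_j .
\]
Since $b$ is odd, $c_j=0$ for $|j-n|<L$. Also $\bigl|\sum_{j>n}c_j\bigr|=\binom{2d}d$ and $\sum_j|c_j|=2^b$.

\emph{Step 1: $|U|\le C(L/n)^\lambda$ on $[-1,1]$.} As $U$ is even or odd, it suffices to consider $U(\cos\vartheta)$ with $0\le\vartheta\le\pi/2$. Laplace's integral for $R_j$ \cite{Sz} gives
\[
U(\cos\vartheta)=c_\lambda\int_{-1}^1H(\cos\vartheta+iu\sin\vartheta)(1-u^2)^{\lambda-1}du ,
\]
where $c_\lambda$ is a normalizing constant. On the closed unit disc, $|H(z)|\le C|z|^{n/2}(L|1-z|)^\lambda$. For $\vartheta\le1/n$ this proves the claim at once.

For $\vartheta>1/n$, substitute $z=\cos\vartheta+iu\sin\vartheta$, so that
\[
(1-u^2)\sin^2\vartheta=(1-ze^{i\vartheta})(1-ze^{-i\vartheta}).
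\]
The integrand is analytic in the open disc and integrable at the endpoints. We may thus deform the chord from $e^{-i\vartheta}$ to $e^{i\vartheta}$ into the two radii $z=(1-v)e^{\pm i\vartheta}$, $0\le v\le1$. There $|1-z|\le v+\vartheta$, and the product above has modulus comparable to $v(v+\vartheta)$. Hence
\[
|U(\cos\vartheta)|\le CL^\lambda\int_0^1e^{-nv/2}v^{\lambda-1}(1+v/\vartheta)^{2\lambda-1}dv\le C(L/n)^\lambda .
\]

\emph{Step 2: test functions.} For $x,y\in K$, put
\[
Z_j(x,y)=\tfrac12\sum_\pm R_j\bigl(x\cdot y\pm\sqrt{1-|x|^2}\sqrt{1-|y|^2}\bigr).
\]
This is a polynomial of degree at most $j$ in each variable. Let $\omega$ be the image on $K$ of normalized surface measure on $S^d$. Since $R_j$ is the zonal harmonic of degree $j$ on $S^d$, the function $Z_j(\cdot,y)$ is orthogonal to $\PP_{j-1}$ in $L^2(\omega)$. With $\chi(y)=(1-|y|^2)^m$, set
\[
f_x(y)=\chi(y)\sum_jc_jZ_j(x,y),\qquad f_x^+(y)=\chi(y)\sum_{j>n}c_jZ_j(x,y).
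\]
Then $f_x-f_x^+\in\PP_n$, because $L>2m$. By Step 1 and \eqref{eq:cutoff},
\begin{equation}\label{eq:fx}
\|f_x\|_{C^m}\le C(L/n)^\lambda n^m .
\end{equation}

\emph{Step 3: the trace.} Let $J$ be a linear Jackson operator into $\PP_n$, so that $\|g-Jg\|_\infty\le Cn^{-k}\|g\|_{C^k}$. One is obtained by extending linearly to a cube and applying tensor-product de la Vall\'ee Poussin means of the Chebyshev series. The operator $T=S+J(I-S)$ takes values in $\PP_{n+\ell}$, and
\[
(I-J)(f_x-Sf_x)=f_x^+-Tf_x^+ .
\]
Since $L>\ell$, we can write $f_x^+(y)$ as a finite sum $\sum_iu_i(x)v_i(y)$ with polynomials $u_i\perp\PP_{n+\ell}$ in $L^2(\omega)$. Hence $\int(Tf_x^+)(x)\,d\omega(x)=\sum_i\int u_i\,Tv_i\,d\omega=0$. It follows that
\[
\int\bigl[(I-J)(f_x-Sf_x)\bigr](x)\,d\omega(x)=\frac12\sum_{j>n}c_j\int\chi(x)\bigl(1+R_j(2|x|^2-1)\bigr)d\omega(x).
\]
We have $|R_j|\le1$ on $[-1,1]$ and $R_j\to0$ pointwise on $(-1,1)$. Thus the right side has modulus at least $c$ for large $n$. For some $x$ we conclude that $\|f_x-Sf_x\|_{C^k}\ge cn^k$. Together with \eqref{eq:fx} and $L\asymp\ell+1$, this proves the theorem.
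\end{proof}

\subsection{The simplex}

\begin{theorem}\label{thm:simplex}
Let $K=\{y:y_i\ge0,\ \sum_iy_i\le1\}\subset\R^d$, $d\ge2$. Assume $s=0$ or case \textup{(U)}, and let $m\ge\max\{s+1,k\}$. There is $c'>0$ such that, for all large $n$ and every equally weighted grid with $h\le c'n^{-2}$, some polynomial $f\ne0$ satisfies
\[
\|f-\HH_nf\|_{C^k}\ge c\,n^{d+2k-s-1/2-m}\|f\|_{C^m}.
\]
In particular, the three exponents listed in Theorem~\ref{thm:grid} cannot be lowered.
\end{theorem}

\begin{proof}
Put $t=\sum_iy_i$. The mean of $q\in\PP_{j-1}$ over a level set of $t$ is a polynomial in $t$ of degree at most $j-1$. Hence the Jacobi polynomial $P_j^{(d-1,0)}(1-2t)$ is orthogonal to $\PP_{j-1}$ in $L^2(K)$. Define
\[
g=\sqrt n\,P_{n+1}^{(d-1,0)}(1-2t)\quad(s=0),\qquad g=\sqrt n\,(1-t)P_n^{(d-2,1)}(1-2t)\quad(s=1).
\]
We use the standard formulas for derivatives, norms, endpoint values and leading coefficients of Jacobi polynomials \cite[Chapter IV]{Sz}.

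For $s=0$ we have $\Pi_ng=0$. For $s=1$ we have $\partial_ig=-\sqrt n\,(n+1)P_n^{(d-1,0)}(1-2t)$ and $\|g\|_2\le C$. Then $\ip gq=\int_Kgq$ for $q\in\PP_n$, and so $\|\Pi_ng\|\le C$. In both cases, Lemma~\ref{lem:nik} and the endpoint values give
\[
\|\Pi_ng\|_{C^k}\le C\nu_kn^{s-1},\qquad |\partial_1^kg(0)|\asymp n^{d+2k-s-1/2}=\nu_kn^{s-1/2}.
\]

As a polynomial in $t$, $g$ has degree $n+1$ and leading coefficient of order $4^n$. Therefore
\[
f=a_n\,(t(1-t))^m\,T_{n+1-2m}(1-2t)
\]
satisfies $f-g\in\PP_n$ for some $a_n$ with $|a_n|\asymp1$. Thus $f-\Pi_nf=g-\Pi_ng$. By \eqref{eq:cutoff} in one variable, $\|f\|_{C^m}\le Cn^m$ and $B_{s+1}(f)\le Cn^s$. Lemmas~\ref{lem:nik} and~\ref{lem:grid} now yield
\[
\|f-\HH_nf\|_{C^k}\ge\nu_kn^{s-1/2}\bigl(c-C\sqrt\eta-Cn^{-1/2}\bigr).
\]
This proves the assertion for small $\eta$ and large $n$.
\end{proof}

\section{Conclusion}

On a convex body in dimension $d\ge2$, and for $m>k+d/2$, a linear method can reproduce $\PP_n$ from $\mathcal O(n^d)$ function values and lose only one power of $n$ per derivative. The remaining factor is $(n/(\ell+1))^{(d-1)/2}$, where $\ell$ is the excess degree. It is unavoidable on the ball, even with derivative samples, and it is bounded when $\ell\asymp n$. For the unweighted fits of \cite{LNZ} on fine Cartesian grids with $m\ge2$, the worst-case exponents over convex bodies are exactly $1/2$ below the earlier ones. The behavior of the new operators under noisy data remains to be studied.

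\end{document}
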